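# The Critical Batch Size of Shortcut Learning from a Stochastic Stability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary game proposed by Li, Gai and Zhang predicts that gradient descent (GD) settles on shortcut features and stochastic gradient descent (SGD) on core features. The game postulates its own transition rule, so it leaves open whether either algorithm behaves this way. We prove the prediction for the algorithms themselves. The network is a sum of homogeneous subnetworks of depth at least three, with ReLU allowed, trained with small weight decay and small Gaussian gradient noise. Up to a critical batch size $B^*$, the stationary distribution of SGD concentrates on networks that use the core feature alone. This holds however faint that feature is and however small the step size. When each subnetwork reads a fixed feature, GD instead fits the data without a faint core, and $B^*$ is the sample size minus a Hamming distance determined by the spurious features. For smooth subnetworks of this kind, the threshold is exact.

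## 1 Introduction

Neural networks often classify by cues that agree with the label on most training samples and fail elsewhere (Geirhos et al., 2020). A shortcut together with memorized exceptions can have smaller norm than the correct rule (Sagawa et al., 2020). A strong shortcut is also learned first and delays the core feature, both in convolutional networks (Deng et al., 2023) and in ReLU networks (LaBonte and Muthukumar, 2026).

Less is known about whether ordinary training can undo this bias. Mirzaie et al. (2026) show in linear models that SGD reduces reliance on spurious features. Xu et al. (2024) recover an invariant signal in matrix sensing, using large steps and batches drawn from one environment at a time. Li, Gai and Zhang (2026) make a broader proposal: GD and SGD have different stochastically stable states, the shortcut for GD and the core for SGD. They prove this for a Markov chain that counts the samples following each of two strategies. The transitions of that chain are assumed, and are not derived from gradient updates.

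Existing long-run theory does not settle their proposal. The Langevin approximation predicts concentration near global minimizers for every batch size (Raginsky et al., 2017). Azizian et al. (2024) show that SGD concentrates on the ground state of an implicitly defined energy, which can differ from the loss, but they do not determine which features that state uses. Other work shows that SGD favors simple networks (Galanti et al., 2022; Chen et al., 2023). The closest is Wang and Jacot (2023), where runs of unrepresentative samples irreversibly lower the rank of a deep linear network. As they note, that mechanism generally ends by underestimating the rank.

We identify the selected state. With fixed features, GD fits the labels without a faint core whenever this is possible (**Thm. 1**). SGD with $B\le B^*$ selects the core, even against deep subnetworks that learn their own features (**Thm. 2**). We compute $B^*$ and show that it is the exact threshold for every smooth network with fixed features (**Thm. 3**). The same mechanism recovers sparse cores from as few samples as $\ell_0$ minimization needs for uniform recovery (**Thm. 4**).

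Several ideas are borrowed. That a lucky random matching costs nothing compared with a mutation is due to Robson and Vega-Redondo (1996). Comparing entry and exit costs follows Freidlin and Wentzell (2012) and Ellison (2000). Our entropy estimates follow Dupuis and Ellis (1997), and the use of repeated batches with weight decay is that of Wang and Jacot. The new ingredients are a criterion for which spurious fits survive all batches, and a separation between the costs of creating and destroying the core.

## 2 Setting and Methodology

### 2.1 Model Assumption

The training set is $(X_i,y_i)_{i\in[N]}$, with $y_i\in\{\pm1\}$. For $S\subseteq[N]$ and $p,q\in\mathbb R^N$, put
$$\langle p,q\rangle_S=\frac1{\#S}\sum_{i\in S}p_iq_i,\qquad |p|_S^2=\langle p,p\rangle_S.$$
We drop the subscript when $S=[N]$. For parameters we use the Euclidean norm $\|\cdot\|$ and the dot product. The network is
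$$f(X;\theta)=\sum_{k=0}^K f_k(X;\theta_k).$$

Let $F_k(\theta_k)\in\mathbb R^N$ be the output of subnetwork $k$ on the training set. Write $F=\sum_kF_k$, $r=y-F$ and $\theta_{>0}=(\theta_1,\dots,\theta_K)$. Block $k$ is *live* if $\theta_k\ne0$. The live blocks form $\operatorname{supp}\theta$, and $E_T=\{\theta:\operatorname{supp}\theta\subseteq T\}$.

Subnetwork $k$ has the *fixed feature* $\varphi_k\in\mathbb R^N\setminus\{0\}$ if $F_k=h_k(\theta_k)\varphi_k$ for a scalar function $h_k$ taking both signs.

**Assumption 1.**

1. **(Depth)** Each $F_k$ is locally Lipschitz, semialgebraic and positively homogeneous of the same integer degree $L\ge3$.
2. **(Core)** Subnetwork $0$ has the fixed feature $\varphi_0=\mu y$, with amplitude $\mu\in(0,1]$.

**Rationale for the assumption.** This is a version of the subnetwork hypothesis of Li et al., without cross edges. The first condition covers bias-free ReLU networks of depth $L$ and any width. The second says, as their model does, that the core is strictly correct and acts oppositely on the two classes. For example, take $g(\mu y_i)-g(-\mu y_i)$ with $g$ a deep ReLU network. The other subnetworks may read arbitrary inputs.

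The decomposition can also come from the data. The cubic convolutional network of Deng et al. has smooth fixed-feature subnetworks whenever its patches are multiples of vectors in an orthonormal basis.

### 2.2 Training as an Evolutionary Process

Let $\ell_S(\theta)=\frac12|r|_S^2+\frac\lambda2\|\theta\|^2$. We study
$$\theta^{j+1}=\Pi\big(\theta^j-\eta(\nabla\ell_{S_j}(\theta^j)+\varepsilon\xi_j)\big).\tag{1}$$
The batches $S_j$ are uniform $B$-element subsets of $[N]$, the $\xi_j$ are standard Gaussian, and all are independent. The case $B=N$ is GD. At kinks we use any measurable choice of Clarke subgradients of the $f_k(X_i;\cdot)$. The map $\Pi$ projects onto the centered ball $\mathbb B$ of radius $R=\sqrt{L/\lambda}$. For small $\eta$, only the Gaussian term can trigger it.

Euler's identity gives
$$-\theta_k\cdot\nabla_{\theta_k}\ell_S=L\langle r,F_k\rangle_S-\lambda\|\theta_k\|^2.\tag{2}$$
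Thus the mass $\|\theta_k\|^2$ grows through payoffs from the current batch and shrinks through weight decay. The Gaussian term acts as mutation. Without it, a dead subnetwork stays dead.

The transition density of (1) is bounded below inside $\mathbb B$. The chain therefore converges from every initialization to a unique stationary law $\pi_{\eta,\varepsilon}$.

**Definition 1 (Selection).** A set $\mathcal A$ is *selected* if there is $\kappa>0$ such that
$$\pi_{\eta,\varepsilon}(\mathcal A)\ge1-\exp\big(-\kappa/(\eta\varepsilon^2)\big)\qquad\text{for all }\eta,\varepsilon\in(0,\kappa].$$

Selection implies stochastic stability: $\lim_{\varepsilon\to0}\lim_{j\to\infty}\mathbb P(\theta^j\in\mathcal A)=1$ for each $\eta\le\kappa$. It also covers the limit $\eta\to0$ at fixed small $\varepsilon$. The constant $\kappa$ may depend on $\lambda$ and $\mu$.

### 2.3 The Formal Definition of the Critical Batch Size

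**Definition 2.** A set $T\subseteq\{1,\dots,K\}$ is a *spurious explanation* if $y$ lies in the closure of $F(E_T)$.

A set $T$ of blocks is *$B$-resilient* if, for every batch $S$ of size $B$, some parameters make the restricted outputs $(F_k|_S)_{k\in T}$ linearly independent.

The *critical batch size* $B^*$ is the largest $B\in\{0,\dots,N\}$ for which no spurious explanation is $B$-resilient.

Resilience passes to subsets and to larger batch sizes. A $B$-resilient set has at most $B$ elements. In particular, $B\le B^*$ whenever no $B$ non-core subnetworks can approximate the labels.

## 3 Theoretical Results

### 3.1 Full Batches — Shortcut Selection

**Theorem 1.** *Suppose that all subnetworks have fixed features, a spurious explanation exists, and $B=N$. There are $C,\mu_0>0$ such that, for every $\mu<\mu_0$ and all sufficiently small $\lambda$, the set*
$$\Big\{\theta:\ |\mu h_0(\theta_0)|\le C\mu,\quad \max_i|r_i|\le\tfrac12\Big\}$$
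*is selected.*

The selected networks classify every training sample correctly, with a negligible contribution from the core.

### 3.2 Mini-Batches — Core Selection

The main result needs only Assumption 1.

**Theorem 2.** *Let $1\le B\le B^*$. For every $\mu\in(0,1]$ and all sufficiently small $\lambda$, the set*
$$\Big\{\theta:\ |\mu h_0(\theta_0)-1|\le\sqrt\lambda,\quad\|\theta_{>0}\|\le\lambda^{1/L}\Big\}$$
*is selected. Moreover, for each sufficiently small $\eta$,*
$$\lim_{\varepsilon\to0}\int\|\theta_{>0}\|\,d\pi_{\eta,\varepsilon}=0.$$

These networks have loss at least of order $\lambda\mu^{-2/L}$. If the non-core subnetworks can interpolate, the global minimum is $O(\lambda)$ uniformly in $\mu$. SGD can therefore select a state whose loss exceeds the minimum by an arbitrarily large factor, even as $\eta\to0$.

**Explanation of the selection.** Say that an event has cost $\Delta$ if its probability is about $\exp(-\Delta/(\eta\varepsilon^2))$. The proof has three steps.

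1. Repeating a batch is free, and weight decay then removes subnetworks that are redundant on it. The final survivors are resilient, so they cannot fit the labels without the core.
2. The remaining residual lets a very small core grow. Reaching the core state costs $O(\lambda^{1+2/(L-2)})$.
3. Once the core fits, no batch has a large residual. Leaving costs at least a constant times $\lambda^{1+2/L}$, which is larger.

### 3.3 Intermediate Batches — The Exact Threshold

For fixed features, let $d(T)$ be the least number of nonzero entries of a nonzero vector in $\operatorname{span}\{\varphi_k:k\in T\}$. This is the minimum Hamming distance of the code generated by these features.

**Theorem 3.** *Suppose that all subnetworks have fixed features and a spurious explanation exists. Then*
$$B^*=N-\max\{d(T):T\text{ is an inclusion-minimal spurious explanation}\}.$$
*If $h_1,\dots,h_K$ are $C^2$, the conclusion of Theorem 1 holds for every $B>B^*$. For such networks, the core is therefore selected at every amplitude, for small $\lambda$, if and only if $B\le B^*$.*

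### 3.4 Composite Cores — Sparse Recovery

The correct rule may combine several features. In the next theorem there is no block $0$, and $y$ may be any nonzero vector in $[-1,1]^N$.

**Theorem 4.** *Suppose that all subnetworks have fixed features with $h_k\in C^2$. Let $y=\sum_k\beta_k\varphi_k$, where $T_*=\{k:\beta_k\ne0\}$ is $B$-resilient. Assume that $(\varphi_k)_{k\in T\cup T_*}$ is linearly independent for every $B$-resilient $T$. For every $\delta>0$ and all sufficiently small $\lambda$, the set*
$$\{\theta:\max_k|h_k(\theta_k)-\beta_k|\le\delta\}$$
*is selected.*

If every square submatrix of the feature matrix is invertible, the hypotheses hold whenever $\#T_*\le B\le N-\#T_*$. Thus $N=2\#T_*$ samples suffice, for any number and any scaling of the features. This matches the uniform guarantee for $\ell_0$ minimization (Donoho and Elad, 2003).

## 4 Illustration of the Theory

### 4.1 A Shortcut with Memorized Exceptions

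Let $\varphi_1\in\{\pm1\}^N$ be a color feature that disagrees with $y$ on a nonempty set $I$. Add a noise feature $\sigma\mathbf 1_{\{i\}}$, with $\sigma>0$, for each $i\in I'$, where $I\subseteq I'\subsetneq[N]$. These noise features vanish on test points. All subnetworks may be built from ReLU networks as in Section 2.1.

Spurious explanations exist, and each contains a noise feature. Hence $B^*=N-1$.

For GD, apply Theorem 1 to a sample outside $I'$. This gives $h_1\ge\frac12-C\mu$, so for small $\mu$ every test point with conflicting color is misclassified. For every $B\le N-1$, Theorem 2 shows that all test points are classified correctly. Omitting one random sample per step changes the long-run shortcut bias from $1$ to $0$.

### 4.2 Exceptions with a Shared Cue

Replace the noise features by the single feature $\varphi_1\mathbf 1_I$, and suppose $\#I\le N/2$. The spurious code has distance $\#I$, so $B^*=N-\#I$. For smooth subnetworks, a faint core is selected exactly when some batch misses the entire minority group.

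### 4.3 Learned Spurious Features

Let the samples be i.i.d. Suppose that every sum of $B$ non-core subnetworks has population error greater than $\rho$, and that the signs of these sums have VC dimension $D$. If $N\ge B$ and
$$N\ge C\rho^{-1}\big(D\log(2/\rho)+\log(2/\delta)\big)$$
for a universal constant $C$, then with probability at least $1-\delta$ every such sum makes a training error (Blumer et al., 1989). Each then has $|r|\ge N^{-1/2}$, so $B\le B^*$. Theorem 2 applies even if the full collection of non-core subnetworks can interpolate.

## 5 Discussion

### 5.1 Implications for Mitigating Shortcut Bias

The critical batch size does not change when features are rescaled. It measures how many samples must be withheld before every spurious fit has a redundant part. Below $B^*$, stronger noise features change how small $\lambda$ must be, but do not change the selected rule. Additional spurious features can lower $B^*$. The proof also suggests a procedure to test: withhold a subset for many steps under weight decay, then restore the data and reseed the dead subnetworks.

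### 5.2 Limitations and Future Directions

These results concern the stationary law. Our bounds on the time needed to reach it are exponential in $1/(\eta\varepsilon^2)$, and the constants are not explicit. The proofs use decoupled subnetworks, degree at least three and weight decay. They also use independent batches, since reshuffling once per epoch prevents long runs of one batch. Trained cross edges and quantitative bounds at practical step sizes remain open.

## Appendix A. Proofs of Theorems in the Main Text

Constants $c,C>0$ do not depend on $\lambda,\eta,\varepsilon$. They may depend on $\mu$ unless stated otherwise. Outside Lemmas 1 and 2, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$.

**Entry cost.** Fix $\lambda,\mu$ and an arbitrary sequence $(\eta_n,\varepsilon_n)\to(0,0)$. Put $a_n=\eta_n\varepsilon_n^2$. For a nonempty relatively open target $U\subseteq\mathbb B$, let $\tau$ be the number of steps needed to enter $U$. Define
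$$\Gamma_n(\theta)=-a_n\log\mathbb E_\theta e^{-\tau},\qquad\Gamma(z)=\limsup_{n\to\infty,\ \theta\to z}\Gamma_n(\theta).$$
Then $\Gamma\ge0$, and $\Gamma=0$ on $U$.

**Minima.** Let $D_S(\theta)$ be the set of vectors with blocks
$$\lambda\theta_k-\frac1{\#S}\sum_{i\in S}r_ig_{ik},\qquad g_{ik}\in\partial f_k(X_i;\cdot)(\theta_k).$$
A point $z$ is *$S$-critical* if $0\in D_S(z)$. It is an *$S$-minimum* if it locally minimizes $\ell_S$ on $E_{\operatorname{supp}z}$. A *minimum* is an $[N]$-minimum. A *core state* is a minimum with support $\{0\}$.

**Traps.** An *admissible path* is an absolutely continuous curve in $\mathbb B$ satisfying
$$\dot\theta\in-\operatorname{conv}\bigcup_{\#S=B}D_S(\theta)+u,\qquad u\in L^2.$$
The set $U$ is a *trap of depth $A$* if the following holds for some $t_0>0$. Every admissible path on $[0,3t_0]$ that starts in $\overline U$ and has $\int\|u\|^2\le A$ lies in $U$ throughout $[t_0,3t_0]$.

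By Lemma 2, a trap of depth $A$ is selected once we show that $\max\Gamma<A/4$.

### Proof of Thms. 1 and 3

With fixed features, $F(E_T)$ is the span of the features in $T$. A minimal spurious explanation has independent features. It is $B$-resilient exactly when no nonzero vector in their span vanishes on $B$ samples, that is, when $B>N-d(T)$. Every resilient spurious explanation contains a resilient minimal one. This proves the formula for $B^*$, and shows that $B^*<N$.

Let $B>B^*$. Fix a resilient minimal spurious explanation $T_*$, and $v\in E_{T_*}$ with $F(v)=y$. If $B=N$, let $U$ be the trap of Lemma 9(a). Otherwise let $U$ be the union of the traps of Lemma 9(b) over all resilient minimal spurious explanations, with a small fixed $\delta$. These traps share the same $t_0$, so their union is a trap.

In both cases, for small $\lambda$ and with constants independent of $\mu$:

- $U$ has depth $c\lambda$;
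- $U$ lies in the set of Theorem 1;
- $U$ contains every minimum whose support contains a resilient spurious explanation.

By Lemma 4, $\Gamma$ attains its maximum at a minimum $z$ with resilient support. If $\operatorname{supp}z\setminus\{0\}$ is a spurious explanation, then $z\in U$ and we are done. Otherwise Lemma 7 gives a core state $z'$ with $\max\Gamma\le\Gamma(z')+o(\lambda)$. By Lemma 5, $\ell(z')=O(\lambda)$.

Consider a minimum $x\in E_{T_*\cup\{0\}}\setminus U$ with $\ell(x)\le\ell(z')$. Its non-core support is a proper subset of $T_*$, and so is not a spurious explanation. Its small loss forces $x_0\ne0$. By Lemma 5(c), $x$ is a core state with $\mu h_0(x_0)\ge\frac12$. Hence $\ell(x)\ge c\lambda\mu^{-2/L}$, with $c$ independent of $\mu$.

Apply Lemma 6 to $x$ and $v$. There $s^{L-2}\le C\mu^{2/L}$, so the hypotheses hold for small $\mu$ and then small $\lambda$. The loss can thus be lowered at cost $C\lambda\mu^{4/(L(L-2))}$, with $C$ independent of $\mu$. Lemma 3(b), with $Z=U$, gives
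$$\max\Gamma\le CJ\lambda\mu^{4/(L(L-2))}+o(\lambda).$$
Taking $\mu$ small and then $\lambda$ small makes this less than a quarter of the depth. ∎

### Proof of Thm. 2

Let $U$ be the trap of Lemma 8. It has depth $c\lambda^{1+2/L}$, contains all core states, and lies in the set of the theorem.

By Lemma 4, $\Gamma$ has a maximizer with resilient support. Since $B\le B^*$, the non-core part of this support is not a spurious explanation. Lemma 7 gives
$$\max\Gamma\le C\lambda^{1+2/(L-2)}=o(\lambda^{1+2/L}).$$
Hence $U$ is selected.

On $U$, the bound (10) below shows that a noiseless step multiplies $\|\theta_{>0}\|$ by at most $1-\eta\lambda/2$. Projection cannot increase this norm, and the drift is bounded on $\mathbb B$. Stationarity therefore gives
$$\frac{\eta\lambda}2\int\|\theta_{>0}\|\,d\pi_{\eta,\varepsilon}\le\eta\varepsilon\,\mathbb E\|\xi_0\|+\eta C_\lambda\,\pi_{\eta,\varepsilon}(U^c).$$
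The right side tends to zero with $\varepsilon$. ∎

### Proof of Thm. 4

Lemmas 1–4, 5(a,b,d) and 9(b) use neither block $0$ nor $y_i^2=1$. Let $U$ be the trap of Lemma 9(b) for $T_*$, of depth $c\lambda$. Choose a maximizer of $\Gamma$ with resilient support $T$.

Let $z\in E_{T\cup T_*}\setminus U$ be a minimum. Its support does not contain $T_*$. By the independence hypothesis, the component $y_\perp$ of $y$ orthogonal to its live features is nonzero. Since $\langle y_\perp,y\rangle>0$, some dead block $k\in T_*$ has $\langle y_\perp,\varphi_k\rangle\ne0$. Choose $v\in E_{\{k\}}$ with $\langle y_\perp,F(v)\rangle=1$, depending only on $\operatorname{supp}z$.

Apply Lemma 1(c) with $s^{L-2}=2\lambda\|v\|^2$. By Lemma 5(d), $H(0)=\frac12|y_\perp|^2+O(\lambda)$. By (6), $\dot H\le\dot\chi|F(v)|\sqrt{2H}$. Since $\chi\le s^L=o(1)$, we have $H\le\frac12|y_\perp|^2+o(1)$ throughout.

The component of $r$ orthogonal to the live features of $z$ is $y_\perp+o(1)$. Together with the bound on $H$, this gives $r=y_\perp+o(1)$. Hence $\langle r,F(v)\rangle\ge\frac12$, and the endpoint $z'$ satisfies
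$$\ell(z')\le\ell(z)-\tfrac12s^L+\tfrac12\lambda s^2\|v\|^2<\ell(z).$$
By (5), the cost is $O(\lambda s^2+s^{2L-2}/\lambda)=o(\lambda)$. Lemma 3(b) now gives $\max\Gamma=o(\lambda)$. ∎

## Appendix B. Lemmas Used in Proofs

We use four standard facts.

**(F1) Chain rule.** If $g$ is locally Lipschitz and semialgebraic and $x(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}g(x)=v\cdot\dot x$ for all $v\in\partial g(x)$ (Davis et al., 2020, Thm. 5.8). Consequently the same holds for $\ell_S$ and all $v\in D_S$.

**(F2) Homogeneity.** If $g$ is also homogeneous of degree $L$, then $v\cdot x=Lg(x)$ and $\|v\|\le C\|x\|^{L-1}$ for $v\in\partial g(x)$. Both statements pass from gradients to their limits and convex combinations.

**(F3) Critical values.** Let $g$ be locally Lipschitz and semialgebraic. Let $D$ be a locally bounded semialgebraic map with closed graph and nonempty values that satisfies the chain rule for $g$. Then $\{g(x):0\in D(x)\}$ is finite (Bolte and Pauwels, 2021). Finite fibers of a semialgebraic family have bounded cardinality (van den Dries, 1998). Thus each $\ell_S$ has at most $J$ critical values, with $J$ independent of $\lambda$ and $\mu$.

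**(F4) Limits of iterates.** Interpolate bounded iterates $\theta^{j+1}=\theta^j-\eta_n(d_j-u_j)$ at times $j\eta_n$ on a bounded interval. Suppose that the $d_j$ are bounded and $\limsup_n\sum_j\eta_n\|u_j\|^2\le A$. Along a subsequence the curves converge uniformly, and the perturbations converge weakly to some $u$ with $\int\|u\|^2\le A$. Suppose also that at each time $t$ the drift, or its average over a cycle of fixed length, approaches a compact convex set $\mathcal D(t)$. Then the limit satisfies $\dot\theta\in-\mathcal D(t)+u$. This follows from the Arzelà–Ascoli theorem and Mazur's lemma. It applies below because $D_S$ is upper semicontinuous with compact convex values.

Since $\langle y-F,F\rangle_S\le\frac14$, (F2) gives
$$\theta\cdot d\ge\lambda\|\theta\|^2-L/4\qquad(d\in D_S(\theta)).\tag{3}$$
Critical points therefore have norm at most $R/2$. Every $S$-minimum is $S$-critical, by the Clarke sum rule on live blocks and (F2) on dead blocks.

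By (3), a noiseless step maps $\mathbb B$ into itself for small $\eta$. As projection is nonexpansive, (1) has the form in (F4) with $\|u_j\|\le\varepsilon\|\xi_j\|$.

### Lemma 1 (Steering)

*(a) $\Gamma$ is finite and Lipschitz on $\mathbb B$.*

*(b) Let $z\in\mathbb B$, and let $S$ be a batch or $[N]$. Some solution of $\dot\theta\in-D_S(\theta)$ on $[0,1]$ starts at $z$, stays in $E_{\operatorname{supp}z}\cap\mathbb B$, and has $\Gamma(\theta(1))\ge\Gamma(z)$.*

*(c) Let $z$ be a minimum, and let $v$ have support disjoint from that of $z$. Suppose that $\|v\|\le R/2$, $0<s\le1$ and $s^L|F(v)|\le\frac12$. There is a path $\theta(t)=\vartheta(t)+s\lambda tv$ in $\mathbb B$, with $\vartheta(0)=z$ and $\vartheta(t)\in E_{\operatorname{supp}z}$, such that*
$$\vartheta\cdot\dot\vartheta=L\langle r,F(\vartheta)\rangle-\lambda\|\vartheta\|^2,\tag{4}$$
$$\Gamma(z)\le\Gamma(\theta(1/\lambda))+4\lambda s^2\|v\|^2+C(s\|v\|)^{2L-2}\int_0^{1/\lambda}|r|^2dt.\tag{5}$$
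*Here $C$ is independent of $\mu$. With $\chi=(s\lambda t)^L$ and $H=\frac12|r|^2+\frac\lambda2\|\vartheta\|^2$,*
$$\dot H=-\|\dot\vartheta\|^2-\dot\chi\langle r,F(v)\rangle.\tag{6}$$

**Proof.** Change the law of the first $m=\lfloor t_0/\eta_n\rfloor$ steps by prescribing the batches and replacing $-\varepsilon_n\xi_j$ with $u_j-\varepsilon_n\xi_j$, for bounded predictable controls $u_j$. The new law $Q$ has relative entropy
$$m\log\tbinom NB+\mathbb E_Q\sum_j\|u_j\|^2/(2\varepsilon_n^2).$$
The Markov property gives $\mathbb E_\theta e^{-\tau}\ge e^{-m}\mathbb E_\theta e^{-\Gamma_n(\theta^m)/a_n}$. Since $a_nm\to0$, Jensen's inequality yields
$$\Gamma_n(\theta)\le\mathbb E_Q\Big[\Gamma_n(\theta^m)+\frac12\sum_j\eta_n\|u_j\|^2\Big]+o(1).\tag{7}$$
Under $Q$, the remaining noise energy $\sum_j\eta_n\varepsilon_n^2\|\xi_j\|^2$ tends to zero in mean.

(a) To follow a segment in $\mathbb B$ with velocity $v$, take $u_j=\nabla\ell_{S_j}(\theta^j)+v$. By nonexpansiveness of $\Pi$, the tracking error is at most the initial error plus $\sum_j\eta_n\varepsilon_n\|\xi_j\|$.

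Steer toward a fixed point of $U$ in unit time. For large $n$ this ends in $U$ with probability at least $\frac12$, uniformly in the start. Thus $\sup\Gamma_n\le\frac12\sup\Gamma_n+C_\lambda$. Each supremum is finite by the lower bound on the transition density, so the $\Gamma_n$ are uniformly bounded. Steering at unit speed in (7) now gives $\Gamma(z)\le\Gamma(z')+C_\lambda\|z-z'\|$.

(b) Along a subsequence, choose $z_n\to z$ with $\Gamma_n(z_n)\to\Gamma(z)$. Take $u_j=0$. Repeat the batch $S$, or cycle through all batches if $S=[N]$.

The bracket in (7) is bounded. We can therefore choose realizations whose noise energy tends to zero and for which the bracket is at least $\Gamma(z)-o(1)$. By (F4), a subsequence converges to a solution, and $\Gamma(\theta(1))\ge\Gamma(z)$. Dead blocks stay dead because $\|\dot\theta_k\|\le C_\lambda\|\theta_k\|$.

(c) Repeat the argument of (b), cycling through all batches. Let $u_j$ be $s\lambda v$ plus the restriction of $\nabla\ell_{S_j}(\theta^j)$ to the blocks of $v$. Stop the curves on leaving the ball of radius $0.95R$, so that no projection occurs.

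In the limit, the blocks of $v$ equal $s\lambda tv$, and the others follow $-D_{[N]}(\theta)$. Facts (F1) and (F2) give (6) and (4). Since
$$\langle r,F(\vartheta)\rangle\le\tfrac14|y-\chi F(v)|^2\le\tfrac9{16},$$
(4) gives $\|\vartheta\|\le\frac34R$. Hence $\|\theta\|^2\le\frac{13}{16}R^2$, and no stopping occurs for large $n$.

Finally, by (F2), the control is asymptotically bounded by $2\lambda s\|v\|+C|r|(s\|v\|)^{L-1}$. This gives (5). ∎

### Lemma 2 (Selection)

*If $U$ is a trap of depth $A$ and $\max\Gamma<A/4$ for every sequence $(\eta_n,\varepsilon_n)\to(0,0)$, then $U$ is selected.*

**Proof.** Let $m=\lceil t_0/\eta_n\rceil$. For large $n$, every realization that starts in $U$ and has noise energy at most $A$ up to time $3t_0$ lies in $U$ at steps $m,\dots,2m$. Otherwise (F4) would produce an admissible path contradicting the trap property.

The energy is $a_n$ times a chi-square variable with $\nu=O(1/\eta_n)$ degrees of freedom. It exceeds $A$ with probability at most
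$$q_n=2^{\nu/2}e^{-A/(4a_n)}=e^{-(A/4-o(1))/a_n}.$$

Put $\bar\Gamma=\max\Gamma$ and $M=\lceil(\bar\Gamma+1)/a_n\rceil$. Compactness gives $\sup\Gamma_n\le\bar\Gamma+o(1)$. Uniformly in $\theta$,
$$\mathbb P_\theta(\tau\le M)\ge\mathbb E_\theta e^{-\tau}-e^{-M}\ge e^{-(\bar\Gamma+o(1))/a_n}.$$

Any duration between $m$ and $M+m$ splits into at most $M+1$ pieces with lengths in $[m,2m]$. Starting in $U$, the chain is outside $U$ after such a duration with probability at most $(M+1)q_n$. In particular, from any start it is in $U$ at step $M+m$ with probability at least $\frac12\mathbb P_\theta(\tau\le M)$.

Equating the stationary flows into and out of $U$ over $M+m$ steps gives
$$\tfrac12\pi_{\eta_n,\varepsilon_n}(U^c)\,e^{-(\bar\Gamma+o(1))/a_n}\le(M+1)q_n.$$
Thus $\limsup a_n\log\pi_{\eta_n,\varepsilon_n}(U^c)\le\bar\Gamma-A/4<0$. If $U$ were not selected, counterexamples for $\kappa=1/n$ would contradict this bound. ∎

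### Lemma 3 (Descent)

*(a) For $z\in\mathbb B$ and $S$ a batch or $[N]$, some $S$-minimum $x$ satisfies*
$$\operatorname{supp}x\subseteq\operatorname{supp}z,\qquad\ell_S(x)\le\ell_S(z),\qquad\Gamma(x)\ge\Gamma(z).$$

*(b) Let $z\in E_T\cap\mathbb B$, $Z\subseteq\mathbb B$ and $\Delta\ge0$. Suppose that every minimum $x\in E_T\setminus Z$ with $\ell(x)\le\ell(z)$ admits $x'\in E_T\cap\mathbb B$ with $\ell(x')<\ell(x)$ and $\Gamma(x)\le\Gamma(x')+\Delta$. Then $\Gamma(z)\le\Gamma(x)+J\Delta$ for some $x\in Z$.*

**Proof.** (a) Concatenate the solutions of Lemma 1(b). By (F1), $\dot\ell_S=-\|\dot\theta\|^2$, so $\int_0^\infty\|\dot\theta\|^2<\infty$. There are therefore times $t_j\in[j,j+1]$ at which the inclusion holds, with $\dot\theta(t_j)\to0$ and $\theta(t_j)-\theta(j)\to0$. Any limit point of $\theta(j)$ is $S$-critical and has the three stated properties.

Among critical points with these properties, choose $x$ of least loss, using (F3). If $x$ is not an $S$-minimum, there are $x_j\to x$ in $E_{\operatorname{supp}x}$ with smaller loss. Apply the first paragraph to each $x_j$. The resulting critical points have loss at most the next lower critical value. By continuity of $\Gamma$, any of their limit points contradicts the choice of $x$.

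(b) Alternate (a) with the assumed move until a minimum in $Z$ is reached. Each round lowers the critical value, so there are at most $J$ rounds. ∎

### Lemma 4 (Exclusion)

*At an $S$-minimum, the outputs of the live blocks are linearly independent on $S$. Moreover, $\Gamma$ attains its maximum at a minimum with $B$-resilient support.*

**Proof.** The first claim uses the classical concavity argument for $\ell_p$ penalties with $p<1$. Suppose that $\sum_k\alpha_kF_k|_S=0$ is a nontrivial relation among live blocks. Multiply block $k$ by $(1+t\alpha_k)^{1/L}$. The outputs on $S$ do not change, while
$$\sum_k(1+t\alpha_k)^{2/L}\|\theta_k\|^2$$
is strictly concave near $t=0$. This contradicts local minimality.

Now choose a maximizer of $\Gamma$ with inclusion-minimal support $T$. For every batch $S$, Lemma 3(a) gives another maximizer that is an $S$-minimum. Its support must equal $T$, so the first claim shows that $T$ is resilient. Apply Lemma 3(a) once more with $S=[N]$. ∎

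### Lemma 5 (Structure of minima)

*There is $\gamma>0$, independent of $\mu$, for which the following hold. In (b)–(d), $z$ is a minimum and $\lambda$ is small.*

*(a) For a fixed-feature block, if $h_k(x)\ne0$ and some $g\in\partial h_k(x)$ is parallel to $x$, then $|h_k(x)|\ge\gamma\|x\|^L$.*

*(b) Each live fixed-feature block has $|h_k(z_k)|\ge\gamma\|z_k\|^L$ and $\langle r,\varphi_k\rangle=O(\sqrt\lambda)$.*

*(c) If $z_0\ne0$ and $\operatorname{supp}z\setminus\{0\}$ is not a spurious explanation, then $z$ is a core state and $0<1-\mu h_0(z_0)\le C\lambda$.*

*(d) Suppose that all live blocks have fixed features. Write $y=\sum_{k\in\operatorname{supp}z}\beta_k\varphi_k+y_\perp$, with $y_\perp$ orthogonal to them. Then*
$$h_k(z_k)=\beta_k+O(\sqrt\lambda),\qquad\|z\|=O(1),\qquad\ell(z)=\tfrac12|y_\perp|^2+O(\lambda).$$
*When $z_0=0$, these bounds do not depend on $\mu$.*

**Proof.** (a) Rescale so that $\|x\|=1$. By (F2), $g=Lh_k(x)x$. Thus $x$ is Clarke critical for $h_k/\max(\|\cdot\|,\frac12)^L$. By (F3), this function has finitely many critical values. Take $\gamma$ below their nonzero absolute values, over all $k$.

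(b) Local minimality gives $\lambda z_k=\langle r,\varphi_k\rangle g$ for some $g\in\partial h_k(z_k)$. Hence
$$\lambda\|z_k\|^2=L\langle r,\varphi_k\rangle h_k(z_k).$$
Part (a) applies, and yields
$$|\langle r,\varphi_k\rangle|\le C\lambda\|z_k\|^{2-L}.\tag{8}$$
The second derivative of $\ell$ along $(1+t)^{1/L}z_k$ is nonnegative at $t=0$. Thus $|F_k|^2\ge\lambda(L-2)L^{-2}\|z_k\|^2$, which gives $\|z_k\|\ge c\lambda^{1/(2L-2)}$. Substitution in (8) proves (b).

(c) Let $T=\operatorname{supp}z\setminus\{0\}$, and let $\rho>0$ be the distance from $y$ to the cone $F(E_T)$. Write $e=1-\mu h_0(z_0)$ and $G=\sum_{k>0}F_k$, so that $r=ey-G$. Criticality gives $L\langle r,G\rangle=\lambda\|z_{>0}\|^2$. Therefore
$$e\langle r,y\rangle=|r|^2+\lambda\|z_{>0}\|^2/L.$$

By the proof of (b), $\langle r,y\rangle$ is nonzero and has the sign of $1-e$. The right side above is then positive, so $0<e<1$. Also $|r|=e|y-G/e|\ge e\rho$. Hence
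$$e\rho^2\le\langle r,y\rangle=O(\sqrt\lambda).$$
It follows that $\|z_0\|\ge c$, and (8) improves the bound to $\langle r,y\rangle=O(\lambda)$. Thus $e$, $|r|$ and $\|z_{>0}\|^2$ are all $O(\lambda)$. Finally,
$$\lambda\|z_{>0}\|^2=L\langle r,G\rangle\le C\lambda\|z_{>0}\|^L$$
forces $z_{>0}=0$.

(d) The live features are independent by Lemma 4. By (b), the vector $r-y_\perp=\sum_k(\beta_k-h_k)\varphi_k$ has inner product $O(\sqrt\lambda)$ with each of them. This proves the first bound. The other two follow from it and (b). ∎

### Lemma 6 (Invasion)

*Let $z$ be a minimum. Let $v$ have disjoint support, with $F(v)=y$ and $\|v\|\le R/2$. Define $s$ by $s^{L-2}=2L\lambda\|v\|^2/\ell(z)$, and suppose that $s^L\le\frac12$. Some $z'\in\mathbb B$, supported in $\operatorname{supp}z\cup\operatorname{supp}v$, satisfies*
$$\ell(z')<\ell(z),\qquad\Gamma(z)\le\Gamma(z')+C\lambda s^2\big(1+1/\ell(z)\big).$$
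*If $z$ is a core state with $\ell(z)\le\frac1{32}$, the factor $1+1/\ell(z)$ can be omitted. The constant depends on $\mu$ and $v$ only through $\|v\|$.*

**Proof.** Take the path of Lemma 1(c), with endpoint $z'$, and put $\ell_0=\ell(z)$. Since $(1-\chi)y=r+F(\vartheta)$, (4) gives
$$(1-\chi)\langle r,y\rangle=|r|^2+\frac{\vartheta\cdot\dot\vartheta+\lambda\|\vartheta\|^2}L\ge\frac HL-\frac{\|\dot\vartheta\|^2}{2L\lambda}.$$
Since $\dot\chi/(1-\chi)\le L\lambda$, (6) implies
$$\dot H\le-\tfrac12\|\dot\vartheta\|^2-\dot\chi H/L.$$
Consequently $H\le\ell_0$, $\int\|\dot\vartheta\|^2\le2\ell_0$, and
$$\ell(z')\le\ell_0\Big(1-\frac{s^L}{2L}\Big)+\frac\lambda2s^2\|v\|^2=\ell_0-\frac\lambda2s^2\|v\|^2.$$

By (5) and the definition of $s$, the cost is at most
$$C\lambda s^2\Big(1+\frac\lambda{\ell_0^2}\int_0^{1/\lambda}|r|^2dt\Big).$$
The general claim follows from $|r|^2\le2\ell_0$.

For a core state with $\ell_0\le\frac1{32}$, we have $r=ey$ along the path, with $|e|\le\frac14$. Then $\langle r,F(\vartheta)\rangle=e(1-\chi-e)$ and $1-\chi-e\ge\frac14$. Using (4) and $\|\vartheta\|^2\le2\ell_0/\lambda$, we get
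$$e^2\le C\big(\ell_0\|\dot\vartheta\|^2/\lambda+\ell_0^2\big).$$
Hence $\int|r|^2\le C\ell_0^2/\lambda$, which proves the sharper bound. ∎

### Lemma 7 (Reaching the core)

*Let $\lambda$ be small and $z\in\mathbb B$. If $T=\operatorname{supp}z\setminus\{0\}$ is not a spurious explanation, some core state $z'$ satisfies*
$$\Gamma(z)\le\Gamma(z')+C\lambda^{1+2/(L-2)}.$$

**Proof.** Fix $v\in E_{\{0\}}$ with $F(v)=y$. By Lemma 5(c), a minimum $x\in E_{T\cup\{0\}}$ that is not a core state has $x_0=0$. It therefore has $\ell(x)\ge c$. Lemma 6 applies with $s\le C\lambda^{1/(L-2)}$. Use Lemma 3(b), with $Z$ the set of core states. ∎

The last two lemmas use an elementary comparison. Suppose that $W(0)\le b$, $\psi\ge0$, and $\dot W\le-\alpha+\psi$ whenever $W\ge b-1$, where $\alpha>0$. Then
$$W(t)\le\max(b-1,\,b-\alpha t)+\int_0^t\psi.\tag{9}$$

### Lemma 8 (The core trap)

*Put $e=1-\mu h_0(\theta_0)$ and $W=e^2/\lambda+\|\theta_0\|^2$. There are $b$ and $\delta\in(0,1)$ such that, for small $\lambda$,*
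$$U=\big\{W<b,\quad|e|<\lambda^{1/2+1/L},\quad\|\theta_{>0}\|<\delta\lambda^{1/L}\big\}$$
*contains all core states and is a trap of depth $A=\delta^4\lambda^{1+2/L}$.*

**Proof.** Choose $b$ with $\mu\gamma(b-2)^{L/2}>2$. By Lemma 5(b,c), $U$ contains all core states.

Follow an admissible path from $\overline U$ for as long as
$$W\le b+1,\qquad|e|\le2\lambda^{1/2+1/L},\qquad\|\theta_{>0}\|\le2\delta\lambda^{1/L}.$$
The constants below do not depend on $\delta$. Each non-core output is at most $C\delta^L\lambda$ in absolute value. Since $y_i^2=1$, for some $g\in\partial h_0(\theta_0)$ we have
$$\dot\theta_0=-d+\tilde u,\qquad d=\lambda\theta_0-\mu eg,\qquad\|\tilde u\|\le\|u\|+C\delta^L\lambda.$$

*The core norm.* Consider the compact set of pairs $(\theta_0,g)$ with $\frac12\le\mu h_0\le2$, $b-2\le\|\theta_0\|^2\le b+1$ and $g\in\partial h_0(\theta_0)$. On this set $g\ne0$ by (F2), and $g$ is not parallel to $\theta_0$ by Lemma 5(a). Hence, whenever $W\ge b-1$,
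$$\|d\|\ge\lambda\operatorname{dist}(\theta_0,\mathbb Rg)\ge c\lambda.$$
For small $\delta$, (F1) then gives
$$\dot W=\frac2\lambda d\cdot\dot\theta_0\le\frac{\|\tilde u\|^2-\|d\|^2}\lambda\le-c\lambda+\frac{2\|u\|^2}\lambda.$$
By (9), $W(t)\le\max(b-1,b-c\lambda t)+2A/\lambda$.

*The core error.* By (F2), $\mu\|g\|\ge c$. Since
$$\dot e=-\mu^2\|g\|^2e+L\lambda(1-e)-\mu g\cdot\tilde u,$$
Cauchy–Schwarz gives $|e(t)|\le\exp(-ct)|e(0)|+C\lambda+C\sqrt A$.

*The other blocks.* For every batch, their gradient of the squared error has norm at most
$$C|r|\,\|\theta_{>0}\|^{L-1}\le C\lambda^{3/2-1/L}\|\theta_{>0}\|\le\tfrac\lambda2\|\theta_{>0}\|.\tag{10}$$
Thus
$$\|\theta_{>0}(t)\|\le\exp(-\lambda t/2)\,\delta\lambda^{1/L}+\sqrt{A/\lambda}=\big(\exp(-\lambda t/2)+\delta\big)\delta\lambda^{1/L}.$$

Choose $\delta$ small and then $\lambda$ small. The three estimates prevent exit from the enlarged region, and put the path in $U$ for $t\ge t_0=2/\lambda$. ∎

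### Lemma 9 (Traps for fixed features)

*Suppose that all subnetworks have fixed features and $\lambda$ is small. All constants in this statement are independent of $\mu$.*

*(a) If $B=N$ and a spurious explanation exists, then for some $b\le C$ the set $\{\ell<\lambda b\}$ is a nonempty trap of depth $\lambda$. It contains every minimum whose support contains a spurious explanation.*

*(b) Let $y=\sum_k\beta_k\varphi_k$, where $T=\{k:\beta_k\ne0\}\subseteq\{1,\dots,K\}$ is $B$-resilient and $h_k\in C^2$ for $k\in T$. For every $\delta>0$, there is a nonempty trap of depth $c\lambda$, with $t_0=1/\lambda$, on which $\|\theta\|\le C$ and $\max_k|h_k-\beta_k|\le\delta$. It contains every minimum whose support contains $T$.*

**Proof.** The minima in question have no live core, by Lemma 4.

(a) By Lemma 5(d), these minima have loss at most $\lambda b_0$ for a constant $b_0$. Enlarge $b_0$ so that a fixed interpolator also has this property. Among $b=b_0+2+3j$, $0\le j\le J$, choose one for which $[\lambda(b-1),\lambda(b+1)]$ contains no critical value.

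On the corresponding compact band, $D_{[N]}$ is bounded away from zero. There $W=\ell/\lambda$ satisfies $\dot W\le-\alpha+\|u\|^2/(2\lambda)$, for some $\alpha>0$ depending on $\lambda$ and $\mu$. By (9), $W$ never reaches $b+1$, and $W<b$ for $t\ge1/\alpha$.

(b) Choose $b$ so large that, for each $k\in T$, we have $\gamma(b-1)^{L/2}>|\beta_k|$ and $h_k$ attains $\beta_k$ at some point of squared norm below $b$. Let
$$\Sigma_k=\{x:h_k(x)=\beta_k,\ \|x\|^2<b+2\},$$
and let $\Phi_\alpha$ be the flow of $\nabla h_k$. By (F2), this field is transverse to $\Sigma_k$, and $h_k$ increases strictly along it. Thus $(x,\alpha)\mapsto\Phi_\alpha(x)$ gives $C^1$ coordinates on a tube around $\Sigma_k$. In these coordinates, define
$$V_k=\int_0^\alpha\big(h_k(\Phi_t(x))-\beta_k\big)\,dt,\qquad W_k=\|x\|^2.$$
With $e_k=h_k-\beta_k$, we have
$$\nabla V_k\cdot\nabla h_k=e_k,\qquad\nabla W_k\cdot\nabla h_k=0,\qquad ce_k^2\le V_k\le Ce_k^2,\qquad\|\nabla V_k\|\le C|e_k|.$$
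On $\Sigma_k$, the vector $\nabla W_k$ is twice the tangential component of $x$. By Lemma 5(a) and continuity, a thin enough tube has $\nabla W_k\cdot\theta_k\ge c$ whenever $b-1\le W_k\le b+1$.

Let $\vartheta$ collect the blocks outside $T$, and put
$$V=\sum_{k\in T}V_k+\frac{\|\vartheta\|^2}{2L},\qquad U=\{V<\delta',\ W_k<b\text{ for all }k\in T\}.$$
Choose $\delta'$ small enough that $U$ has the stated bounds and that $\{V\le2\delta',\ W_k\le b+1\}$ is compact within the coordinate domain. We work in this larger set.

Write $\bar e=\sum_{k\in T}|e_k|$. Under the drift of a batch $S$ with perturbation $u$, the identities above and (F2) give
$$\dot V\le-|r|_S^2-\frac\lambda L\|\vartheta\|^2+C_1\lambda\bar e+C\sqrt V\|u\|.$$
Resilience gives $\bar e\le C(|r|_S+\|\vartheta\|^L)$. For small $\delta'$, therefore,
$$(C_1+1)\lambda\bar e\le|r|_S^2+C\lambda^2+\frac\lambda{2L}\|\vartheta\|^2.$$
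It follows that
$$\dot V\le-c\lambda V+C\lambda^2+C\|u\|^2/\lambda.$$
Whenever $W_k\ge b-1$, we also have
$$\dot W_k=\nabla W_k\cdot(u_k-\lambda\theta_k)\le-c\lambda+C\|u\|^2/\lambda.$$

Both bounds are independent of $S$, so they hold along admissible paths. Suppose that $\int\|u\|^2\le c'\lambda$ for a small constant $c'$. Grönwall's inequality and (9) keep the path in the larger set, and put it in $U$ for $t\ge1/\lambda$.

Finally, let $z$ be a minimum whose support contains $T$. Lemma 5(b,d) gives $z_k=o(1)$ for $k\notin T$. For $k\in T$, it shows that $z_k$ is within $o(1)$ of its rescaling $x$ with $h_k(x)=\beta_k$, and that $\|x\|^L\le|\beta_k|/\gamma$. Hence $z\in U$ for small $\lambda$. ∎

## References

- Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
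- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- Bolte, J. and Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188.
- Chen, F., Kunin, D., Yamamura, A. and Ganguli, S. (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.
- Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- Deng, Y., Yang, Y., Mirzasoleiman, B. and Gu, Q. (2023). Robust learning with progressive data expansion against spurious correlation. arXiv:2306.04949.
- Donoho, D. and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* 100.
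- Dupuis, P. and Ellis, R. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley.
- Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Rev. Econ. Stud.* 67.
- Freidlin, M. and Wentzell, A. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Galanti, T., Siegel, Z., Gupte, A. and Poggio, T. (2022). SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.
- Geirhos, R. et al. (2020). Shortcut learning in deep neural networks. *Nat. Mach. Intell.* 2.
- LaBonte, T. and Muthukumar, V. (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- Li, X., Gai, K. and Zhang, S. (2026). Deciphering shortcut learning from an evolutionary game theory perspective. arXiv:2605.02658.
- Mirzaie, N. et al. (2026). Implicit regularization of SGD reduces shortcut learning. *ICLR*.
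- Raginsky, M., Rakhlin, A. and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*.
- Robson, A. and Vega-Redondo, F. (1996). Efficient equilibrium selection in evolutionary games with random matching. *J. Econ. Theory* 70.
- Sagawa, S., Raghunathan, A., Koh, P. W. and Liang, P. (2020). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- Wang, Z. and Jacot, A. (2023). Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. arXiv:2305.16038.
- Xu, Y., Gu, Y. and Fang, C. (2024). The implicit bias of heterogeneity towards invariance: a study of multi-environment matrix sensing. arXiv:2403.01420.
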